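\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath,bm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\A{\mathcal{A}}
\newcommand\G{\mathcal{G}}
\newcommand\Val{\mathcal{V}}
\newcommand\mTr{\bm{m}}
\newcommand\PTr{\bm{P}}
\newcommand\lin{\mathit{lin}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{assu}{Assumption}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}

\title{A Converse Theorem for Statistical Linearization\\ in Robust Motion Planning with Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statistical linearization replaces the covariance of a nonlinear stochastic system by the solution of a Lyapunov equation along a noise-free trajectory. Its known justifications are perturbative. They leave open whether the nonlinear system can reject noise when the linearized problem says that no control can. We prove a converse theorem which holds at every noise level and in every dimension, for systems with drift. We assume a bounded Jacobian, additive noise which enters every nonlinear equation and satisfies a stabilizability condition, and controllability in arbitrary time. If one open-loop control makes the true variance grow sublinearly, then some periodic plan has an exponentially stable linearization. For isotropic noise of intensity $\sigma$ and time-averaged variance $v$, every decay rate below $\sigma^2/(2v)$ is attained, and this constant is sharp. The optimal normalized covariance costs of the two problems, the true one being minimized over $\sigma$ as well, are either both bounded in the horizon or both unbounded with the same exponential rate. We give applications to output feedback for linear plants and to periodic forcing of systems with an attractor. The converse fails for state-dependent noise.
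\end{abstract}

\section{Introduction}

Robust motion planning asks for an open-loop control which brings a noisy system to a target while keeping its sample paths close together. The covariance of a nonlinear diffusion does not obey a closed equation, so this problem is hard to solve directly. Berret and Jean \cite{BJ20}, and Leparoux, Bonalli, H\'eriss\'e and Jean \cite{LBHJ}, replace it by a deterministic one through statistical linearization: the mean follows the noise-free dynamics, and the covariance follows a Lyapunov equation. Two questions are raised in \cite{LBHJ}. How is the linearized problem related to the stochastic one, and is it enough to work with the linearization in order to reduce the covariance?

Earlier results on these questions fall into three groups. The first compares the two models along a given control. It includes the Gr\"onwall estimate of \cite{LBHJ}, on which the recent work \cite{BJ26} relies, and relative entropy bounds for small noise \cite{SS}. These results are informative when the linearized covariance is already small. The second group consists of sufficient conditions for robustness. Rank conditions give accessibility or controllability of the linearized system \cite{BLHJ}. Contraction of \emph{all} the Jacobians in a common metric bounds the true variance \cite{PTS}, an instance of the global linearization principle \cite{Boyd}. The third group goes in the converse direction and draws conclusions from confinement. For a stationary diffusion, entropy identities show that the \emph{sum} of the Lyapunov exponents is nonpositive \cite{Bax,BBP}. Finer volume estimates are available under hyperbolicity assumptions \cite{KD}. The Lyapunov equation, however, is governed by the \emph{largest} exponent, which is positive for many confined systems. None of these results tells us what to conclude when the linearized covariance is unbounded for every control.

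In this paper we answer this last question for systems with bounded Jacobian and additive noise, under the nondegeneracy condition (N) of Section~\ref{se:estimates}. Consider the switched linear system whose modes are the Jacobians of the dynamics, and let $\lambda_*$ be the infimum of its largest Floquet exponent over periodic switching laws. For noise $\sigma\,dW_t$ in $\R^n$ and Jacobians of norm at most $L$, Theorem~\ref{th:main} states that every control satisfies
\[
\lambda_*T+\int_1^T\frac{dt}{2V(t)}\le\frac n2\Big(\log(1+V(T))+(1+L)^2\Big),\qquad T\ge1,
\]
where $\sigma^2V(t)$ is the trace of the true covariance. Neither the noise nor the nonlinearity has to be small, and no hyperbolicity or genericity is assumed. If the system is also controllable in arbitrary time, then $\lambda_*$ is the best exponent of a periodic plan. It follows that whenever some control makes the true variance $o(t)$, some plan keeps the linearized covariance bounded. Moreover, $\lambda_*$ governs the long-horizon behaviour of both planning problems (Theorems~\ref{th:values} and~\ref{th:uniform}). Fully actuated mechanical systems with random forces belong to this class, provided their Jacobian is bounded and their inputs are not.

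The plan has to be constructed, since the statement is false control by control. For $dx_t=(2\tanh x_t-x_t+u)dt+dW_t$ with $x_0=0$ and $u=0$, the true variance is bounded while the linearized one grows like $e^{2t}$. Our construction rests on an alternative. Take a product of transition matrices with a gap in its spectrum. Either some admissible matrix sends one of its fast directions into its slow subspace, and inserting that matrix improves the spectrum. Or no such matrix exists, and then the nonlinear flow cannot fold the planes parallel to the fast subspace. In the second case confinement forces projected volumes on these planes to shrink, which again improves the spectrum. Mixing fast and slow directions is an idea of Ma\~n\'e \cite{Mane}, developed in \cite{BDP}. The closest use of it is by Bochi and Morris \cite{BM}, who compute the least lower spectral radius obtainable by small perturbations of a set of matrices. Here no perturbation is allowed. The absence of folding under a cone condition goes back at least to Smith \cite{Smith}.

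We give two applications. For a linear plant, if a Lipschitz memoryless output feedback confines the noise, then a linear periodic feedback obeying the same convex constraints on its gain is stabilizing. Next, every $C^1$ vector field on a convex domain which has an attractor acquires an exponentially stable periodic orbit under a suitable additive periodic forcing. We also show by an example that the converse theorem is false for state-dependent dispersion.

The paper is organized as follows. Section~\ref{se:model} states the two planning problems. Section~\ref{se:converse} proves the estimates and compares the problems. Section~\ref{se:appli} contains the applications and the counterexample.

\section{The stochastic and the linearized planning problems}\label{se:model}

We consider the control system
\begin{equation}\label{eq:sde}
dx_t=f(x_t,u(t))\,dt+\sigma g\,dW_t,\qquad x_0=x^0\in\R^n,
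\end{equation}
where $W$ is a $d$-dimensional Wiener process, $g$ is a constant $n\times d$ matrix and $\sigma>0$ is the noise level. The maps $f$ and $D_xf$ are continuous on $\R^n\times\mathcal U$, where $\mathcal U$ is a subset of a Euclidean space. A control is a deterministic measurable function $u$ with values in $\mathcal U$ such that $f(0,u(\cdot))$ is locally integrable. We write $\mTr(t)$ and $\PTr(t)$ for the mean and covariance of $x_t$. The statistical linearization of \eqref{eq:sde} is
\begin{equation}\label{eq:lin}
\begin{cases}
\dot m=f(m,u), & m(0)=x^0,\\
\dot P=D_xf(m,u)P+PD_xf(m,u)^\top+\sigma^2gg^\top, & P(0)=0.
\end{cases}
\end{equation}
If $\Phi(t,s)$ is the transition matrix of $D_xf(m(t),u(t))$, then
\begin{equation}\label{eq:P}
P(t)=\sigma^2\int_0^t\Phi(t,s)gg^\top\Phi(t,s)^\top ds .
\end{equation}
Fix a nonempty open target $\mathcal S\subset\R^n$ and a horizon $T\ge1$. The following are the problems of \cite{LBHJ}, with only the covariance terms kept in the cost.

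\begin{prob}[Stochastic planning]\label{pb:sto}
Among the controls such that $\mTr(T)\in\mathcal S$, minimize
\[
J_\sigma(u)=\frac1{\sigma^2T}\Big(\tr\PTr(T)+\int_0^T\tr\PTr(t)\,dt\Big).
\]
\end{prob}

\begin{prob}[Linearized planning]\label{pb:lin}
Among the controls such that $m(T)\in\mathcal S$, minimize
\[
J_\lin(u)=\frac1{\sigma^2T}\Big(\tr P(T)+\int_0^T\tr P(t)\,dt\Big).
\]
\end{prob}

The infimum $\Val_\lin(T)$ in Problem~\ref{pb:lin} does not depend on $\sigma$. We denote by $\Val(T)$ the infimum in Problem~\ref{pb:sto} over the controls \emph{and} over $\sigma>0$. Thus a lower bound on $\Val(T)$ holds at all noise levels. Letting $\sigma\to0$ will give $\Val\le\Val_\lin$. Our concern is the opposite direction.

\section{A converse for statistical linearization}\label{se:converse}

We first state estimates which involve no controllability. We prove them in Sections~\ref{se:products} and~\ref{se:minors}, and apply them to Problems~\ref{pb:sto} and~\ref{pb:lin} in Section~\ref{se:compare}.

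\subsection{Estimates for the true covariance}\label{se:estimates}

Let $\A$ be a nonempty compact convex set of $n\times n$ matrices of operator norm at most $L$. For $T>0$, let $\G_T$ be the set of matrices $M(T)$, where $\dot M=A(t)M$, $M(0)=I$, and $A(\cdot)$ is measurable with values in $\A$. We have $\G_T\G_{T'}\subset\G_{T+T'}$, and $\|M^{\pm1}\|\le e^{LT}$ for $M\in\G_T$. With $\rho$ denoting the spectral radius, set $\G=\bigcup_{T>0}\G_T$ and
\[
\lambda_*=\lambda_*(\A)=\inf\Big\{\frac1T\log\rho(M)\ :\ T>0,\ M\in\G_T\Big\}.
\]
So $\lambda_*<0$ exactly when some periodic system $\dot z=A(t)z$ with $A(t)\in\A$ is exponentially stable. We use the following condition on the noise.
\begin{itemize}
\item[(N)] There is a matrix $A_0$ such that the pair $(A_0,g)$ is stabilizable and the range of $A-A_0$ is contained in the range of $g$ for all $A\in\A$.
\end{itemize}

\begin{assu}\label{as:1}
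We have $\|D_xf\|\le L$ on $\R^n\times\mathcal U$, and the closed convex hull $\A$ of the matrices $D_xf(x,u)$ satisfies \textup{(N)}.
\end{assu}

Condition (N) is automatic if $g$ has rank $n$. It also holds for second-order systems with noise on all the accelerations, $A_0$ being the matrix of the double integrator.

It is convenient to work with general time-dependent drifts. An \emph{$\A$-drift} is a measurable map $b(t,x)$ such that $b(\cdot,0)$ is locally integrable and each $b(t,\cdot)$ is Lipschitz with Jacobian in $\A$ almost everywhere. Under Assumption~\ref{as:1}, $f(x,u(t))$ is an $\A$-drift for every control.

\begin{theo}\label{th:main}
Let $\A$ satisfy \textup{(N)}. Let $b$ be an $\A$-drift, let $\sigma>0$, and let $x_t$ solve $dx_t=b(t,x_t)dt+\sigma g\,dW_t$ from a deterministic initial state. Set $V(t)=\sigma^{-2}\tr\PTr(t)$.
\begin{enumerate}
\item There are $c,C>0$, depending only on $A_0$, $g$ and $L$, such that for all $T>0$,
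\begin{equation}\label{eq:main}
\lambda_*T+c\int_0^T\frac{dt}{1+V(t)}\le\frac n2\log(1+V(T))+C .
\end{equation}
\item If $g=I$, then for all $T\ge1$,
\begin{equation}\label{eq:sharp}
\lambda_*T+\int_1^T\frac{dt}{2V(t)}\le\frac n2\Big(\log(1+V(T))+(1+L)^2\Big).
\end{equation}
\item For every $\beta<\lambda_*$ there is $T_\beta$, depending only on $\beta$, $\A$ and $g$, such that $1+V(T)\ge e^{2\beta T}$ for all $T\ge T_\beta$.
\end{enumerate}
\end{theo}

\begin{coro}\label{co:sub}
In the setting of Theorem~\ref{th:main}, if $V(t)=o(t)$ as $t\to\infty$, then $\lambda_*<0$. If $g=I$ and $\limsup_{T\to\infty}\frac1T\int_0^TV\le\bar V$ with $0<\bar V<\infty$, then $\lambda_*\le-1/(2\bar V)$.
\end{coro}

\begin{rem}
The constant $1/2$ is optimal in every dimension. For $g=I$ and the linear drift with matrix $-\mathrm{diag}(a,a',\dots,a')$, where $a'\ge a>0$, we have $\lambda_*=-a$ and $V(t)\to\frac1{2a}+\frac{n-1}{2a'}$. Now let $a'\to\infty$.
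\end{rem}

\begin{proof}[Proof of Corollary~\ref{co:sub}]
If $V(t)=o(t)$, the integral in \eqref{eq:main} divided by $\log T$ tends to infinity, while the right-hand side is $O(\log T)$. This excludes $\lambda_*\ge0$. For the second claim, there are times $T_j\to\infty$ with $V(T_j)\le2\bar V$. Use $\int_1^TV^{-1}\ge(T-1)^2/\int_0^TV$ in \eqref{eq:sharp}, divide by $T$, and pass to the limit along $T_j$.
\end{proof}

\subsection{From small minors to stable products}\label{se:products}

Let $\R^n=E\oplus F$ with $E\ne\{0\}$, and let $\Pi$ be the projection onto $E$ along $F$. For a matrix $M$ we define the minor
\[
\Delta_{E,F}(M)=\big|\det(\Pi M|_E)\big| .
\]
We call $(E,F)$ a \emph{transverse pair} if $ME\cap F=\{0\}$ for all $M\in\G$, that is, if $\Delta_{E,F}$ does not vanish on $\G$. The pair $(\R^n,\{0\})$ is always transverse. No uniform angle is required.

\begin{prop}\label{pr:products}
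Let $\beta\in\R$ and $T_j\to\infty$, and let $H_j$ be random matrices with values in $\G_{T_j}$. Suppose that every transverse pair satisfies
\[
\limsup_{j\to\infty}\frac1{T_j}\E\log\Delta_{E,F}(H_j)\le\beta\dim E .
\]
Then $\lambda_*\le\beta$.
\end{prop}

\begin{rem}
The matrices $H_j$ themselves may grow much faster than $e^{\beta T_j}$. The expectations are defined in $[-\infty,\infty)$, since $\Delta_{E,F}$ is bounded on $\G_{T_j}$.
\end{rem}

\begin{proof}
The \emph{exponent vector} of $M\in\G_\tau$ lists the numbers $\tau^{-1}\log|\mu|$ in nonincreasing order, where $\mu$ runs over the eigenvalues of $M$ with multiplicity. Let $\Sigma\subset[-L,L]^n$ be the closure of the set of all exponent vectors. For $\nu\in\R^n$ write $\Lambda_k(\nu)=\nu_1+\dots+\nu_k$. If $M\in\G_\tau$ has exponent vector $\lambda$, then $\rho(\wedge^kM)=e^{\tau\Lambda_k(\lambda)}$.

Let $\bar\lambda$ minimize on $\Sigma$ the convex function
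\[
\Psi(\nu)=\sum_{i=1}^n(\nu_i-\beta)_+^2 .
\]
It is enough to show that $\Psi(\bar\lambda)=0$, so suppose $\Psi(\bar\lambda)>0$. Put $a_i=(\bar\lambda_i-\beta)_+$, $a_{n+1}=0$ and $c_k=a_k-a_{k+1}\ge0$. Summation by parts gives
\begin{equation}\label{eq:abel}
\sum_ia_i\nu_i=\sum_kc_k\Lambda_k(\nu),\qquad\nu\in\R^n .
\end{equation}
The set $\mathcal I=\{k:c_k>0\}$ is nonempty. Let $\delta=\min_{k\in\mathcal I}c_k$. Then $\bar\lambda_k-\bar\lambda_{k+1}\ge\delta$ for $k\in\mathcal I\setminus\{n\}$. Choose $B>nL$ so large that
\begin{equation}\label{eq:B}
-\delta B+nL\sum_kc_k\le\beta\sum_kkc_k ,
\end{equation}
and define the compact set
\[
\mathcal B=\Big\{r\in[-B,B]^n\ :\ \sum_kc_kr_k\le\beta\sum_kkc_k\Big\}.
\]
Finally, fix any $\theta\in(0,1)$ with $\delta(1-\theta)\ge8B\theta$.

\smallskip\noindent\emph{Step 1: matrices to insert.}
Take $M\in\G_\tau$ whose exponent vector $\lambda$ is so close to $\bar\lambda$ that $\lambda_k-\lambda_{k+1}>\delta/2$ for $k\in\mathcal I\setminus\{n\}$. For $k\in\mathcal I$, let $E_k$ be the real spectral subspace of $M$ for its $k$ eigenvalues of largest modulus, and let $F_k$ be the complementary spectral subspace. Write $\Pi_k$ and $\Delta_k$ for the associated projection and minor. We claim that there are $t_j\to\infty$ and deterministic $N_j\in\G_{t_j}$ with
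\begin{equation}\label{eq:insert}
\limsup_j\frac1{t_j}\sum_{k\in\mathcal I}c_k\log\Delta_k(N_j)\le\beta\sum_kkc_k .
\end{equation}
If all the pairs $(E_k,F_k)$ are transverse, the hypothesis gives \eqref{eq:insert} in expectation for $H_j$, and we take suitable realizations. Otherwise $\Delta_k(N)=0$ for some $k\in\mathcal I$ and $N\in\G$. Since $M$ commutes with $\Pi_k$, the matrices $N_j=M^jN$ also have $\Delta_k(N_j)=0$, and the left-hand side of \eqref{eq:insert} is $-\infty$.

Along a subsequence, $t_j^{-1}\log\Delta_k(N_j)\to d_k\in[-\infty,nL]$ for each $k\in\mathcal I$. Set $r_k=\max(d_k,-B)$ for $k\in\mathcal I$, and $r_k=nL$ otherwise. Then $r\in\mathcal B$. This follows from \eqref{eq:insert} if all $d_k\ge-B$, and from \eqref{eq:B} if not.

\smallskip\noindent\emph{Step 2: insertion.}
Let
\[
p_j=\Big\lceil\frac{(1-\theta)t_j}{2\theta\tau}\Big\rceil,\qquad M_j=M^{p_j}N_jM^{p_j}\in\G_{t_j+2p_j\tau}.
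\]
Thus $N_j$ takes up a fraction of the total duration which tends to $\theta$. We show that, for every $k$,
\begin{equation}\label{eq:wedge}
\log\|\wedge^kM_j\|\le2p_j\tau\Lambda_k(\lambda)+r_kt_j+o(t_j).
\end{equation}
For $k\notin\mathcal I$ this follows from Gelfand's formula and $\|\wedge^kN_j\|\le e^{nLt_j}$. For $k\in\mathcal I$, the number $\mu=\det(M|_{E_k})$ is a simple eigenvalue of $\wedge^kM$, with spectral projection $\wedge^k\Pi_k$. All other eigenvalues have modulus less than $|\mu|e^{-\delta\tau/2}$. Hence
\[
\wedge^kM^p=\mu^p\big(\wedge^k\Pi_k+O(e^{-\delta\tau p/2})\big).
\]
Since $\wedge^k(\Pi_kN_j\Pi_k)=\pm\Delta_k(N_j)\wedge^k\Pi_k$, we obtain
\[
\|\wedge^kM_j\|\le C_M|\mu|^{2p_j}\big(\Delta_k(N_j)+e^{nLt_j-\delta\tau p_j/2}\big),
\]
with $C_M$ independent of $j$. The choice of $\theta$ gives $\delta\tau p_j/2\ge2Bt_j$, so the last exponential is at most $e^{-Bt_j}$. This proves \eqref{eq:wedge}.

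Any limit point $\lambda'\in\Sigma$ of the exponent vectors of $M_j$ therefore satisfies $\Lambda_k(\lambda')\le(1-\theta)\Lambda_k(\lambda)+\theta r_k$ for all $k$. Now vary $M$ so that $\lambda\to\bar\lambda$. By compactness of $\Sigma\times\mathcal B$, there are $\lambda'\in\Sigma$ and $r\in\mathcal B$ with
\begin{equation}\label{eq:major}
\Lambda_k(\lambda')\le(1-\theta)\Lambda_k(\bar\lambda)+\theta r_k,\qquad k=1,\dots,n .
\end{equation}

\smallskip\noindent\emph{Step 3: first variation.}
Define $\eta\in\R^n$ by $\Lambda_k(\eta)=r_k$, and set $\nu=\bar\lambda+\theta(\eta-\bar\lambda)$. Note that $|\eta_i-\bar\lambda_i|\le3B$. By convexity,
\[
\Psi(\nu)-\Psi(\lambda')\ge2\sum_i(\lambda'_i-\beta)_+(\nu_i-\lambda'_i)\ge0 .
\]
The last inequality is the usual weak majorization argument: sum by parts, and use \eqref{eq:major} and the fact that $(\lambda_i'-\beta)_+$ is nonnegative and nonincreasing in $i$. Consequently
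\[
\Psi(\bar\lambda)\le\Psi(\lambda')\le\Psi(\nu)\le\Psi(\bar\lambda)+2\theta\sum_ia_i(\eta_i-\bar\lambda_i)+9nB^2\theta^2 .
\]
By \eqref{eq:abel} and $r\in\mathcal B$, we have $\sum_ia_i\eta_i\le\beta\sum_ia_i$. Therefore $\sum_ia_i(\eta_i-\bar\lambda_i)\le-\Psi(\bar\lambda)$, and so $2\Psi(\bar\lambda)\le9nB^2\theta$. Since $B$ does not depend on $\theta$, letting $\theta\to0$ gives a contradiction.
\end{proof}

\subsection{From confinement to small minors}\label{se:minors}

Suppose that an $\A$-drift $b$ is $C^1$ in $x$, and that $y,y'$ are two trajectories of $b$ driven by the same additive input. Then
\begin{equation}\label{eq:secant}
\frac d{dt}(y-y')=\Big(\int_0^1D_xb\big(t,y'+s(y-y')\big)ds\Big)(y-y'),
\end{equation}
and the matrix in parentheses belongs to $\A$. So finite differences, like tangent vectors, are propagated by elements of $\G$. This gives the following volume estimate, in which $a^\perp$ is the orthogonal projection of $a$ onto $E^\perp$.

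\begin{lem}\label{le:volume}
Let $O\subset\R^n$ be open and let $\varphi:O\to\R^n$ be $C^1$. Suppose that for all $a,a'\in O$ there are $\alpha>0$ and $M\in\G$ with $\varphi(a)-\varphi(a')=\alpha M(a-a')$. Then, for every transverse pair and every Borel function $q\ge0$,
\[
\int_Oq\big(\Pi\varphi(a)+a^\perp\big)\,\Delta_{E,F}(D\varphi(a))\,da\le\int_{\R^n}q .
\]
\end{lem}

\begin{proof}
Set $\Theta(a)=\Pi\varphi(a)+a^\perp$. If $\Theta(a)=\Theta(a')$, then $a-a'\in E$ and $M(a-a')\in F$, so $a=a'$ by transversality. Thus $\Theta$ is injective. Its differential is block triangular with respect to $E\oplus E^\perp$, and $|\det D\Theta|=\Delta_{E,F}(D\varphi)$. The change of variables formula gives the result.
\end{proof}

We apply this to a flow to which a uniform dilation has been added. The dilation preserves transversality, and its effect on the paths can be undone by a shift of the noise. We use two standard facts on relative entropy $\mathrm{KL}$. First, if $Z\ge0$ and $\E_{\mathbb Q}Z\le1$, then $\E_{\mathbb P}\log Z\le\mathrm{KL}(\mathbb P|\mathbb Q)$. Second, if $v$ is progressively measurable, the relative entropy of the law of $W+\int_0^\cdot v$ with respect to Wiener measure on $[0,T]$ is at most $\frac12\E\int_0^T|v_t|^2dt$. This is F\"ollmer's inequality; see \cite[Proposition~1]{Lehec}.

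\begin{lem}\label{le:entropy}
Let $b$ be an $\A$-drift which is $C^1$ in $x$, and let $\kappa:[0,T]\to\R_+$ be bounded and measurable. Let $\xi\sim\mathcal N(0,I_n)$ be independent of $W$. Let $v$ be progressively measurable for the filtration generated by $\xi$ and $W$, and let
\begin{equation}\label{eq:test}
dy_t=\big(b(t,y_t)+\kappa(t)y_t\big)dt+g\,(dW_t+v_tdt),\qquad y_0=\xi .
\end{equation}
Define
\[
\bar\kappa=\int_0^T\kappa,\qquad R=\frac12\E\int_0^T|v_t|^2dt,\qquad s=\big(1+\E|y_T|^2\big)^{1/2},
\]
and assume that $R$ and $s$ are finite. Then for each integer $N\ge1$ there is a random $H\in\G_{NT}$ such that every transverse pair, with $k=\dim E$, satisfies
\begin{equation}\label{eq:minor}
\E\log\Delta_{E,F}(H)\le N(R-k\bar\kappa)+\big((N-1)n+k\big)\log s+\tfrac12\|\Pi\|^2 .
\end{equation}
In particular,
\begin{equation}\label{eq:budget}
\lambda_*T\le R+n\log s-\bar\kappa .
\end{equation}
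\end{lem}

\begin{proof}
For a continuous path $w$ starting at $0$, let $Y(a,w)$ be the value at time $T$ of the solution of $y_t=a+\int_0^t(b(r,y_r)+\kappa(r)y_r)dr+gw_t$. This is an ordinary differential equation for $y-gw$, so $Y$ is continuous, and $C^1$ in $a$. Given paths and vectors $\omega=(w^1,\dots,w^N,\zeta^1,\dots,\zeta^{N-1})$, let $\varphi_\omega$ be the map obtained by applying $Y(\cdot,w^1)$, adding $\zeta^1$, applying $Y(\cdot,w^2)$, and so on up to $Y(\cdot,w^N)$. By the variational equation and \eqref{eq:secant},
\[
D\varphi_\omega(a)\in e^{N\bar\kappa}\G_{NT},\qquad\varphi_\omega(a)-\varphi_\omega(a')\in e^{N\bar\kappa}\G_{NT}(a-a').
\]
Hence Lemma~\ref{le:volume} applies to every $\varphi_\omega$.

We consider two laws for $(\xi^1,\omega)$. Let $\gamma_s$ be the density of $\mathcal N(0,s^2I_n)$. Under $\mathbb Q$, all components are independent, $\xi^1$ has density $\gamma_1$, the $w^j$ are Wiener processes and the $\zeta^j$ have density $\gamma_s$. To define $\mathbb P$, take independent copies $(\xi^j,W^j,v^j,y^j)$, $1\le j\le N$, of the given objects, and set
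\[
w^j=W^j+\int_0^\cdot v^j,\qquad\zeta^j=\xi^{j+1}-y^j_T .
\]
Then $y^j_T=Y(\xi^j,w^j)$ and $\varphi_\omega(\xi^1)=y^N_T$. Expectations without a subscript refer to this second construction. We put $H=e^{-N\bar\kappa}D\varphi_\omega(\xi^1)$.

F\"ollmer's inequality, applied for each fixed value of $\xi^j$, shows that $(\xi^j,w^j)$ has a density $\gamma_1(\xi)p(\xi,w)$ with respect to the product of Lebesgue and Wiener measures, with $\E\log p(\xi^j,w^j)\le R$. The substitution $\xi^{j+1}=\zeta^j+Y(\xi^j,w^j)$ translates each vector by a function of the preceding variables, so it preserves the product of these measures. Therefore
\[
\frac{d\mathbb P}{d\mathbb Q}=\prod_{j=1}^Np(\xi^j,w^j)\prod_{j=1}^{N-1}\frac{\gamma_1(\xi^{j+1})}{\gamma_s(\zeta^j)} .
\]
By independence, $\E|\zeta^j|^2=n+\E|y_T|^2\le ns^2$. The expected logarithm of each factor of the second product is thus
\[
n\log s-\frac n2+\frac{\E|\zeta^j|^2}{2s^2}\le n\log s .
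\]
We conclude that $\mathrm{KL}(\mathbb P|\mathbb Q)\le NR+(N-1)n\log s$.

Fix a transverse pair. Let $q$ be the centred Gaussian density with covariance $s^2I$ on $E$ and $I$ on $E^\perp$, and set
\[
Z=\frac{q\big(\Pi\varphi_\omega(\xi^1)+(\xi^1)^\perp\big)}{\gamma_1(\xi^1)}\,\Delta_{E,F}\big(D\varphi_\omega(\xi^1)\big).
\]
Integrating first in $\xi^1$ and using Lemma~\ref{le:volume}, we get $\E_{\mathbb Q}Z\le1$. Under $\mathbb P$,
\[
\log Z\ge\log\Delta_{E,F}(H)+kN\bar\kappa-k\log s-\frac{|\Pi y^N_T|^2}{2s^2}.
\]
The inequality $\E_{\mathbb P}\log Z\le\mathrm{KL}(\mathbb P|\mathbb Q)$ now gives \eqref{eq:minor}.

As $N\to\infty$, the right-hand side of \eqref{eq:minor} divided by $NT$ tends to $(R+n\log s-k\bar\kappa)/T$. Since $R+n\log s\ge0$, this is at most $k(R+n\log s-\bar\kappa)/T$. Proposition~\ref{pr:products} yields \eqref{eq:budget}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
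Convolution in $x$ approximates $b$ uniformly by $\A$-drifts which are smooth in $x$, and the corresponding functions $V$ converge uniformly on $[0,T]$. So we may assume that $b$ is $C^1$ in $x$. The process $(x_t-\mTr(t))/\sigma$ is driven by $g\,dW_t$ and by the $\A$-drift
\begin{equation}\label{eq:center}
\sigma^{-1}\big(b(t,\mTr(t)+\sigma x)-\E\,b(t,x_t)\big).
\end{equation}
We may therefore also assume that $\sigma=1$, $x_0=0$ and $V(t)=\E|x_t|^2$. It remains to choose $\kappa$ and a process $y=x+z$ in Lemma~\ref{le:entropy}.

\smallskip\noindent\emph{Proof of 2.} Take $z_t=(1-t)_+\xi$. Let $\kappa=0$ on $[0,1]$ and $\kappa=1/(V+\varepsilon)$ on $(1,T]$, with $\varepsilon>0$. Then \eqref{eq:test} holds with
\[
v_t=b(t,x_t)-b(t,y_t)-\xi\quad\text{on }[0,1],\qquad v_t=-\kappa(t)x_t\quad\text{on }(1,T].
\]
Hence $R\le\frac n2(1+L)^2+\frac12\bar\kappa$ and $s^2=1+V(T)$. Apply \eqref{eq:budget} and let $\varepsilon\to0$.

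\smallskip\noindent\emph{Proof of 1.} Choose $K_0$, $\alpha>0$ and $C_0$ such that $\|e^{t(A_0+gK_0)}\|\le C_0e^{-2\alpha t}$ for $t\ge0$. Let $\kappa=\varepsilon/(1+V)$ with $0\le\varepsilon\le\alpha$, and define $z$ by
\[
\dot z_t=(A_0+gK_0+\kappa(t)I)z_t+\kappa(t)x_t,\qquad z_0=\xi .
\]
We have $b(t,y_t)-b(t,x_t)\in\A z_t$. By (N), the vector $A_0z_t-b(t,y_t)+b(t,x_t)$ lies in the range of $g$. So, with $g^+$ the pseudoinverse of $g$, \eqref{eq:test} holds for
\[
v_t=K_0z_t+g^+\big(A_0z_t-b(t,y_t)+b(t,x_t)\big),
\]
and $|v_t|$ is at most a constant times $|z_t|$. Variation of constants gives
\[
(\E|z_t|^2)^{1/2}\le C_0\sqrt n\,e^{-\alpha t}+C_0\int_0^te^{-\alpha(t-r)}\kappa(r)\sqrt{V(r)}\,dr .
\]
Use Young's convolution inequality, together with $\kappa^2V\le\varepsilon\kappa$ and $\kappa\sqrt V\le\alpha$. We find a constant $C_1$, depending only on $A_0$, $g$ and $L$, such that
\begin{equation}\label{eq:Rs}
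R\le C_1(1+\varepsilon\bar\kappa),\qquad s^2\le C_1(1+V(T)).
\end{equation}
For $\varepsilon=\min(\alpha,1/(2C_1))$, inequality \eqref{eq:budget} gives \eqref{eq:main} with $c=\varepsilon/2$.

\smallskip\noindent\emph{Proof of 3.} Suppose that there are $T_j\to\infty$ and processes as in the theorem with $1+V_j(T_j)<e^{2\beta T_j}$. Apply \eqref{eq:minor} to each of them with $N=1$, using the preceding construction with $\varepsilon=0$. By \eqref{eq:Rs}, we obtain $H_j\in\G_{T_j}$ with $\E\log\Delta_{E,F}(H_j)\le\beta T_j\dim E+O(1)$ for every transverse pair. Proposition~\ref{pr:products} gives $\lambda_*\le\beta$, a contradiction.
\end{proof}

\subsection{Comparison of Problems \ref{pb:sto} and \ref{pb:lin} under controllability}\label{se:compare}

To turn products of matrices into plans, we need to move quickly between the points where the Jacobians are evaluated.

\begin{assu}\label{as:2}
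For all $x,x'\in\R^n$ and $\tau>0$, some control steers $\dot x=f(x,u)$ from $x$ to $x'$ in time $\tau$.
\end{assu}

\begin{rem}
Assumptions~\ref{as:1} and~\ref{as:2} both hold for
\[
\dot x=a(x,u_1)+u_2+\sigma\dot W\qquad\text{and for}\qquad\ddot q=a(q,\dot q,u_1)+u_2+\sigma\dot W,
\]
if $u_2$ is unconstrained and the derivative of $a$ in the state is continuous and bounded. The input $u_1$ may be absent, or it may represent adjustable stiffnesses or feedback gains.
\end{rem}

A \emph{periodic plan} is a control of some period $\tau$ such that $m(\tau)=x^0$ in \eqref{eq:lin}. Its \emph{exponent} is $\tau^{-1}\log\rho(\Phi(\tau,0))$. By \eqref{eq:P}, a plan with negative exponent has bounded $P$. The next result is a relaxation argument of the kind used in the theory of dither \cite{ZS}.

\begin{prop}\label{pr:realize}
Under Assumptions~\ref{as:1} and~\ref{as:2}, for every $M\in\G_T$ there are periodic plans with $(\tau,\Phi(\tau,0))$ arbitrarily close to $(T,M)$. Hence $\lambda_*$ is the infimum of the exponents of periodic plans.
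\end{prop}

\begin{proof}
Approximation by step functions and the Lie product formula show that $M$ is a limit of products
\begin{equation}\label{eq:product}
e^{t_pA_p}\cdots e^{t_1A_1},\qquad A_i=D_xf(x_i,u_i),\quad t_i>0,\quad\textstyle\sum_it_i=T .
\end{equation}
Starting from $x_i$, apply the constant control $u_i$ for a time $t_i/N$, then return to $x_i$ in time $N^{-2}$. Since $D_xf$ is continuous and bounded, the transition matrix of this loop is $I+t_iA_i/N+o(1/N)$. Repeating the loop $N$ times gives a duration tending to $t_i$ and a transition matrix tending to $e^{t_iA_i}$. Join $x^0,x_1,\dots,x_p,x^0$ by transfers of duration $1/N$, whose transition matrices tend to $I$. This proves the first claim. The second follows because $\rho$ is continuous and every plan has $\Phi(\tau,0)\in\G_\tau$.
\end{proof}

\begin{theo}\label{th:values}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. If $\tr\PTr(t)=o(t)$ for some control and some $\sigma>0$, then there is a periodic plan with negative exponent. Moreover $\Val(T)\le\Val_\lin(T)$, and the following alternative holds.
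\begin{enumerate}
\item If $\lambda_*<0$, then $\Val$ and $\Val_\lin$ are bounded on $[1,\infty)$. If also $g=I$, then $\liminf_{T\to\infty}\Val(T)\ge1/(2|\lambda_*|)$.
\item If $\lambda_*\ge0$, then $\Val(T)\ge c'T/\log T$ for some $c'>0$ and all large $T$, and
\[
\lim_{T\to\infty}\frac{\log\Val(T)}T=\lim_{T\to\infty}\frac{\log\Val_\lin(T)}T=2\lambda_* .
\]
\end{enumerate}
\end{theo}

\begin{proof}
The first claim follows from Corollary~\ref{co:sub} and Proposition~\ref{pr:realize}.

Fix a control with $m(T)\in\mathcal S$. The process $(x_t-m(t))/\sigma$ is bounded on $[0,T]$ by $e^{LT}\sup_{t\le T}|gW_t|$. As $\sigma\to0$ it converges pathwise, hence in $L^2$, to the solution of $dz_t=D_xf(m,u)z_tdt+g\,dW_t$ with $z_0=0$. So $J_\sigma(u)\to J_\lin(u)$, and $\mTr(T)\in\mathcal S$ for small $\sigma$. This proves $\Val\le\Val_\lin$.

Let $\beta>\lambda_*$. Follow a periodic plan of exponent less than $\beta$ on $[0,T-1]$, then steer $m$ into $\mathcal S$ on $[T-1,T]$. We get $\|\Phi(t,s)\|\le C_\beta e^{\beta(t-s)}$ for $0\le s\le t\le T$, with $C_\beta$ independent of $T$. By \eqref{eq:P}, $\Val_\lin$ is bounded if $\lambda_*<0$, and $\limsup T^{-1}\log\Val_\lin(T)\le2\lambda_*$ if $\lambda_*\ge0$.

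For the lower bounds, take any $\sigma$ and $u$, and write $J=J_\sigma(u)$. Both $V(T)$ and $\int_0^TV$ are at most $TJ$. If $g=I$, then \eqref{eq:sharp} and the Cauchy--Schwarz inequality give
\[
\frac{(T-1)^2}{2TJ}\le-\lambda_*T+\frac n2\Big(\log(1+TJ)+(1+L)^2\Big).
\]
When $\lambda_*<0$ it suffices to consider bounded $J$, and item 1 follows on dividing by $T$. If $\lambda_*\ge0$, then \eqref{eq:main} and Jensen's inequality give
\[
\frac{cT}{1+J}\le\frac n2\log(1+TJ)+C .
\]
Either $J\ge T$, or the right-hand side is $O(\log T)$. In both cases $J\ge c'T/\log T$ for large $T$. This also settles the limits when $\lambda_*=0$. When $\lambda_*>0$ they follow from item 3 of Theorem~\ref{th:main}.
\end{proof}

For isotropic noise, a bound on the true covariance over an explicit finite time gives a bound on the linearized covariance for all time, uniformly over the systems.

\begin{theo}\label{th:uniform}
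Given $n$, $L$ and $\bar V>0$, set $T_0=2+n\bar V\big(\log(1+\bar V)+(1+L)^2\big)$. There is a constant $\Gamma=\Gamma(n,L,\bar V)$ with the following property. Let Assumptions~\ref{as:1} and~\ref{as:2} hold with $g=I$. If some control and some $\sigma>0$ give $\tr\PTr(t)\le\sigma^2\bar V$ on $[0,T_0]$, then some periodic plan gives $\tr P(t)\le\sigma^2\Gamma$ for all $t\ge0$.
\end{theo}

\begin{proof}
We claim that there is $\tau_0=\tau_0(n,L,\bar V)$ such that, for every such system, some $M\in\G_\tau$ with $\tau\le\tau_0$ has $\|M\|<1/2$. Suppose not. For each integer $j$ choose a system for which $\tau_0=j$ fails, with Jacobian hull $\A_j$, and let $b_j$ be its normalized drift \eqref{eq:center}. The solution of $dx^j_t=b_j(t,x_t^j)dt+dW_t$ with $x^j_0=0$ satisfies $\E|x^j_t|^2\le\bar V$ and $\E\,b_j(t,x^j_t)=0$ on $[0,T_0]$. Thus $|b_j(t,0)|\le L\sqrt{\bar V}$.

Along a subsequence, $\A_j$ converges in Hausdorff distance to a compact convex set $\A$, and $b_j$ converges locally in the weak-$*$ topology of $L^\infty$ to some $b$. The bounded Jacobians $D_xb_j$ then converge weak-$*$ to $D_xb$. Closed convex constraints pass to weak-$*$ limits, so $b$ has a representative which is an $\A$-drift. By the common Lipschitz bound in $x$, we have $\int_s^tb_j(r,\gamma_r)dr\to\int_s^tb(r,\gamma_r)dr$ for constant paths $\gamma$, hence for all continuous paths. Gr\"onwall's inequality shows that $x^j$ converges pathwise to the solution $x$ with drift $b$. By Fatou's lemma, $\E|x_t|^2\le\bar V$ on $[0,T_0]$.

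Inequality \eqref{eq:sharp} and the choice of $T_0$ give $\lambda_*(\A)<0$. Taking a power, we find a transition matrix of norm less than $1/2$, generated by some $A(\cdot)$ with values in $\A$. Projecting $A(t)$ onto $\A_j$ preserves this strict inequality for large $j$. This contradiction proves the claim.

By Proposition~\ref{pr:realize}, there is a periodic plan of period $\tau\le\tau_1=\tau_0+1$ with $\|\Phi(\tau,0)\|<1/2$. Then $\|\Phi(t,s)\|\le4e^{2L\tau_1}2^{-(t-s)/\tau_1}$ for $s\le t$, and \eqref{eq:P} gives the result.
\end{proof}

\section{Applications and a counterexample}\label{se:appli}

\subsection{Partial feedback for linear plants}

In \cite{LBHJ}, the measured part of the state enters the actuator commands through linear gains which depend on time. For a linear plant, this restriction loses nothing as far as boundedness of the covariance is concerned. Consider
\[
dx_t=\big(Ax_t+B\phi(t,Cx_t)\big)dt+\sigma g\,dW_t,\qquad x_0=x^0,
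\]
where $C$ has full row rank, $(A,g)$ is stabilizable, and the range of $B$ lies in that of $g$. Let $\mathcal K$ be a nonempty compact convex set of gain matrices. It may encode a norm bound, sign conditions or a decentralized pattern. We call a measurable feedback $\phi(t,y)$ \emph{admissible} if $\phi(\cdot,0)$ is locally integrable and each $\phi(t,\cdot)$ is Lipschitz with Jacobian in $\mathcal K$ almost everywhere. When $\mathcal K$ is a ball centred at the origin, this allows saturations and dead zones.

\begin{coro}
For each $\sigma>0$, the following are equivalent.
\begin{enumerate}
\item Some admissible feedback gives $\tr\PTr(t)=o(t)$.
\item Some periodic piecewise constant gain $K(t)\in\mathcal K$ makes $\dot x=(A+BK(t)C)x$ exponentially stable.
\end{enumerate}
If $g=I$ and some admissible feedback gives $\limsup_{T\to\infty}\frac1T\int_0^T\tr\PTr\le\sigma^2\bar V$, then every decay rate less than $1/(2\bar V)$ is attained by such a gain.
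\end{coro}

\begin{proof}
The closed loop is an $\A$-drift for $\A=A+B\mathcal KC$, and (N) holds with $A_0=A$. Corollary~\ref{co:sub} and approximation by step functions give the implication from 1 to 2, as well as the rate. Conversely, under 2 the feedback $\phi(t,y)=K(t)y$ is admissible and keeps the covariance bounded.
\end{proof}

\begin{rem}
Item 2 is Brockett's stabilization problem \cite{Brockett} with constrained gains. Every obstruction to that linear problem is therefore an obstruction to all admissible nonlinear feedbacks.
\end{rem}

\subsection{Periodic forcing of systems with an attractor}

The open-loop entrainment method of Jackson \cite{Jackson} starts from a region of the state space in which the Jacobian is Hurwitz. The following deterministic result requires only an attractor, which may be chaotic.

\begin{theo}
Let $X$ be a $C^1$ vector field on a convex open set $\Omega\subset\R^n$ which has a nonempty compact asymptotically stable set. Then there is a continuous periodic function $u$ such that $\dot x=X(x)+u(t)$ has a periodic solution in $\Omega$ whose Floquet multipliers all have modulus less than $1$.
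\end{theo}

\begin{proof}
Choose a compact neighbourhood $D$ of the stable set inside its basin, and $T>0$ such that the time-$T$ map of $X$ sends $D$ into its interior $O$. Let $Q\subset\Omega$ be a compact convex set whose interior contains the trajectories from $D$ on $[0,T]$. Let $\A$ be the convex hull of $DX(Q)$. For small $\kappa>0$, the time-$T$ map $\varphi$ of $X(x)+\kappa x$ still sends $D$ into $O$, with trajectories in $Q$.

By \eqref{eq:secant} and the convexity of $Q$, Lemma~\ref{le:volume} applies to each iterate $\varphi^N$ on $O$. Take for $q$ the indicator function of a large ball. For every transverse pair, we see that $\int_O\Delta_{E,F}(D\varphi^N(a))\,da$ is bounded in $N$. Let $a$ be uniformly distributed on $O$, and put $H_N=e^{-\kappa NT}D\varphi^N(a)\in\G_{NT}$. Jensen's inequality gives
\[
\E\log\Delta_{E,F}(H_N)\le-\kappa NT\dim E+O(1).
\]
Hence $\lambda_*\le-\kappa$ by Proposition~\ref{pr:products}. As in \eqref{eq:product}, some product $e^{t_pDX(x_p)}\cdots e^{t_1DX(x_1)}$ with $x_i\in Q$ has spectral radius less than $1$. Take a smooth periodic path $m$ in $Q$ which rests at each $x_i$ in turn for a time $t_i$, with short enough transitions. The forcing $u=\dot m-X(m)$ has the required property.
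\end{proof}

\subsection{State-dependent dispersion}

One of the extensions proposed in \cite{LBHJ} is to let the dispersion depend on the state, with $g(m)$ in place of $g$ in \eqref{eq:lin}. The converse theorem does not survive this extension. The mechanism is a noise-induced drift, of the kind known from small-mass limits \cite{HMVW}.

\begin{prop}
There is a system $dx_t=(X(x_t)+u)dt+g(x_t)dW_t$ on $\R^2$, with $X$ and $g$ smooth and Lipschitz and $I\le gg^\top\le3I$, which has the following properties. Every control gives $\tr P(t)\ge t$. The control $u=0$ gives $\tr\PTr(t)=o(t)$ and $\int_0^T\tr\PTr=O(T)$.
\end{prop}

\begin{proof}
Write $x=(x_1,x_2)$, $h(r)=\sqrt{1+r^2}$ and $z=x_2-h(x_1)$. Set
\[
X(x)=\big(-x_1,\ h''(x_1)-x_1h'(x_1)\big),\qquad g(x)=\mathrm{diag}(\chi,1),\qquad\chi^2=2+\tanh z .
\]
The second column of $DX$ vanishes, so $\Phi(t,s)$ fixes the second basis vector. Since $gg^\top\ge I$, every control gives $\tr P(t)\ge t$.

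For $u=0$, the moment $\E x_1^2$ is bounded, and It\^o's formula gives
\[
dz=-\tfrac12h''(x_1)\tanh z\,dt-\chi h'(x_1)\,dW^1+dW^2 .
\]
Let $U=|z|^3+z^2x_1^2/20$, and let $\mathcal L$ be the generator. Using $z^2|\tanh z|\ge z^2-1$, $\chi^2\le3$ and $|h'|\le1$, we find
\[
\mathcal LU\le z^2\Big(-\frac32h''(x_1)+\frac{3-2x_1^2}{20}\Big)+C(1+|z|)(1+x_1^2).
\]
The bracket is at most $-c(1+x_1^2)$ for some $c>0$. Indeed $h''>0$ everywhere, $h''\ge3^{-3/2}$ when $x_1^2\le2$, and $3-2x_1^2\le-(1+x_1^2)/3$ when $x_1^2\ge2$. Hence $\mathcal LU\le-\frac c2z^2+C'(1+x_1^2)$. By localization and Fatou's lemma,
\[
\E|z_T|^3+\frac c2\int_0^T\E z_t^2\,dt\le C''(1+T).
\]
In particular $\E z_T^2=O(T^{2/3})$. Both claims follow from $x_2^2\le2z^2+2(1+x_1^2)$.
\end{proof}

\section{Conclusion and perspectives}

Under Assumptions~\ref{as:1} and~\ref{as:2}, a negative answer from statistical linearization is conclusive. If no plan keeps the linearized covariance bounded, then no open-loop control makes the true variance sublinear, whatever the noise level. The optimal costs $\Val$ and $\Val_\lin$ then grow at the same exponential rate.

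Three questions remain. First, our plans may need large inputs, and our costs do not include control effort. Theorem~\ref{th:main} allows bounded actuators, but Theorems~\ref{th:values} and~\ref{th:uniform} rely on fast transfers, and they do not cover the thrust-limited landing problem of \cite{LBHJ}. It would be useful to know how much actuation is needed. Second, the constant $\Gamma$ in Theorem~\ref{th:uniform} comes from a compactness argument, and we have no explicit bound for it. Third, we do not know whether the logarithm in item 2 of Theorem~\ref{th:values} can be removed.

\begin{thebibliography}{99}

\bibitem{Bax} P.~H. Baxendale. Lyapunov exponents and relative entropy for a stochastic flow of diffeomorphisms. \emph{Probab. Theory Related Fields}, 81, 1989.

\bibitem{BBP} J.~Bedrossian, A.~Blumenthal, and S.~Punshon-Smith. A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations. \emph{Invent. Math.}, 227, 2022.

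\bibitem{BJ20} B.~Berret and F.~Jean. Efficient computation of optimal open-loop controls for stochastic systems. \emph{Automatica}, 115, 2020.

\bibitem{BJ26} B.~Berret and F.~Jean. Stochastic optimal feedforward-feedback control for partially observable sensorimotor systems. arXiv:2603.04994, 2026.

\bibitem{BM} J.~Bochi and I.~D. Morris. Continuity properties of the lower spectral radius. \emph{Proc. London Math. Soc.}, 110, 2015. arXiv:1309.0319.

\bibitem{BLHJ} R.~Bonalli, C.~Leparoux, B.~H\'eriss\'e, and F.~Jean. On the accessibility and controllability of statistical linearization for stochastic control: algebraic rank conditions and their genericity. arXiv:2207.10944, 2022.

\bibitem{BDP} C.~Bonatti, L.~J. D\'iaz, and E.~R. Pujals. A $C^1$-generic dichotomy for diffeomorphisms: weak forms of hyperbolicity or infinitely many sinks or sources. \emph{Ann. of Math.}, 158, 2003.

\bibitem{Boyd} S.~Boyd, L.~El Ghaoui, E.~Feron, and V.~Balakrishnan. \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.

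\bibitem{Brockett} R.~W. Brockett. A stabilization problem. In \emph{Open Problems in Mathematical Systems and Control Theory}. Springer, 1999.

\bibitem{HMVW} S.~Hottovy, A.~McDaniel, G.~Volpe, and J.~Wehr. The Smoluchowski--Kramers limit of stochastic differential equations with arbitrary state-dependent friction. \emph{Comm. Math. Phys.}, 336, 2015.

\bibitem{Jackson} E.~A. Jackson. On the control of complex dynamic systems. \emph{Physica D}, 50, 1991.

\bibitem{KD} C.~Kawan and A.~Da Silva. Invariance entropy for a class of partially hyperbolic sets. arXiv:1711.01181, 2017.

\bibitem{Lehec} J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 49, 2013.

\bibitem{LBHJ} C.~Leparoux, R.~Bonalli, B.~H\'eriss\'e, and F.~Jean. Statistical linearization for robust motion planning. arXiv:2303.01288, 2023.

\bibitem{Mane} R.~Ma\~n\'e. An ergodic closing lemma. \emph{Ann. of Math.}, 116, 1982.

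\bibitem{PTS} Q.-C. Pham, N.~Tabareau, and J.-J. Slotine. A contraction theory approach to stochastic incremental stability. \emph{IEEE Trans. Automat. Control}, 54, 2009.

\bibitem{SS} D.~Sanz-Alonso and A.~M. Stuart. Gaussian approximations of small noise diffusions in Kullback--Leibler divergence. \emph{Commun. Math. Sci.}, 15, 2017.

\bibitem{Smith} R.~A. Smith. Existence of periodic orbits of autonomous ordinary differential equations. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 85, 1980.

\bibitem{ZS} G.~Zames and N.~A. Shneydor. Dither in nonlinear systems. \emph{IEEE Trans. Automat. Control}, 21, 1976.

\end{thebibliography}
\end{document}
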